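# MINIMAX RATES FOR GENERALIZED EQUILIBRIUM PROBLEMS COUPLED WITH ASYMPTOTICALLY NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small a residual can be guaranteed after $m$ operator evaluations when one seeks, in an infinite-dimensional Hilbert space, a solution of a generalized equilibrium problem that is fixed by finitely many asymptotically nonexpansive mappings. The $n$th powers of the mappings are $h_n$-Lipschitzian, where $h_n>1$ is a known nonincreasing sequence tending to $1$, and a solution lies within a known distance $R$ of the starting point. Put $\omega(m)=\min_n(h_n^2-1+n/m)$. If $h_n-1$ is regularly varying with index $-p$, $0\le p<\infty$, the minimax residual of deterministic algorithms is asymptotic to $\kappa\,(p/(p+1))^{p/(2p+2)}R\sqrt{\omega(m)}$, with an explicit $\kappa$. Without regular variation, and for randomized algorithms too, it is asymptotically within a factor $\sqrt2$ of $\kappa R\sqrt{\omega(m)}$. On the class defined by a bound on $\sum(h_n-1)$ the optimal order is $m^{-1/4}$. The best iterate of the Shen–Huang hybrid iteration, with a constant resolvent parameter, attains this order.

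**Keywords** generalized equilibrium problem; asymptotically nonexpansive mapping; hybrid iteration; oracle complexity; Loewner kernel

**2020 Mathematics Subject Classification** 47H09; 47J26; 65Y20

## 1 Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given a monotone bifunction $G$ on $C$ and an $\alpha$-inverse-strongly monotone mapping $A:C\to H$, we write $GEP(G)$ for the set of $x\in C$ satisfying

$$G(x,y)+\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

The mappings $T_1,\dots,T_N:C\to C$ are asymptotically nonexpansive in the sense of Goebel and Kirk [1]:

$$\|T_i^nx-T_i^ny\|\le h_n\|x-y\|,\qquad h_n\to1.\tag{1.2}$$

We seek a point of $\Omega=GEP(G)\cap F(T_1)\cap\dots\cap F(T_N)$, where $F(T)$ is the fixed point set of $T$. If $S_r$ is the resolvent of $G$ and $0<r<2\alpha$, then $GEP(G)$ is the fixed point set of $T_0=S_r(I-rA)$. We therefore measure accuracy by

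$$\operatorname{res}(x)=\max_{0\le i\le N}\|x-T_ix\|.$$

In 1991, Schu [2] proposed the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^nx_n$ for one mapping. Its growing powers, and the hypothesis $\sum(h_n-1)<\infty$, have been standard since. Kohlenbach and Leuştean [3] gave explicit upper bounds for it under that hypothesis.

In 2017, Shen and Huang [4] combined this scheme with the hybrid term of Wang [5]. For a constant resolvent parameter their method reads

$$u_n=T_0x_n,\qquad w_n=T_{i(n)}^{k(n)}u_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(w_n-\lambda_n\mu f(w_n)\big),\tag{1.3}$$

where $n=(k(n)-1)N+i(n)$, $1\le i(n)\le N$, and $f$ is Lipschitzian. Under summability conditions they obtained weak convergence to a point of $\Omega$, and strong convergence if one $T_i$ is semicompact. They gave no rate. Since $n$ steps of (1.3) cost about $n^2$ evaluations, one may ask whether the growing powers are wasteful and what the best possible method achieves.

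For one nonexpansive mapping the corresponding question is settled. Lieder [6] showed in 2021 that Halpern's iteration has residual at most $2R/(m+1)$, and Park and Ryu [7] proved in 2022 that this is optimal among deterministic methods. Diakonikolas [8] and Bravo, Cominetti and Lee [9] treat mappings with Lipschitz constant above $1$, without a hypothesis on the powers. We know of no earlier lower bound that depends on the sequence in (1.2).

Here we answer the question for $\Omega$. Put $\theta_n=h_n^2-1$ and

$$\omega(m)=\min_{n\ge1}\Big(\theta_n+\frac nm\Big),\qquad \kappa=\begin{cases}1+h_1,&N\ge2,\\ 2(1+h_1)/(3+h_1),&N=1.\end{cases}$$

Let $E(m)$ be the least residual that a deterministic algorithm can guarantee with $m$ evaluations when $\Omega$ has a point within distance $R$ of $x_1$. Suppose that $h_n>1$ is nonincreasing and known. Theorem 3.1 determines $E(m)$, and its randomized analogue, up to an asymptotic factor $\sqrt2$. Theorem 3.2, the main result, gives the exact asymptotics of $E(m)$ for regularly varying $h_n-1$. For example, with $\gamma,p>0$,

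$$h_n-1\sim\gamma n^{-p}\ \Longrightarrow\ E(m)\sim\kappa R\,\big(2\gamma(p+1)\big)^{\frac1{2p+2}}\,m^{-\frac p{2p+2}},$$

$$h_n-1\sim\gamma/\log n\ \Longrightarrow\ E(m)\sim\kappa R\sqrt{2\gamma/\log m}.$$

Theorem 3.3 shows that, given a bound on $\sum(h_n-1)$, no method improves on the worst-case order of the best iterate of (1.3).

The optimal algorithm lowers its exponents as it proceeds, and shifts its iterates by vectors learned through Blackwell's approachability argument [10]. The lower bounds use resisting oracles [11] and random embeddings [12,13]. The main difficulty is to build the hard mapping: Kirszbraun's theorem gives no control of powers, so all of (1.2) must be verified globally. We do this with a transport operator on monotone functions and weighted versions of the Loewner and Kraus kernels (see [14, Chapter V]).

## 2 Preliminaries

The bifunction $G:C\times C\to\mathbb R$ has the usual properties:

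(A1) $G$ vanishes on the diagonal;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) each $G(x,\cdot)$ is convex and lower semicontinuous.

The condition on $A$ means $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. Except in Theorem 3.3 we assume

(H) $h_n>1$, and $\{h_n\}$ is nonincreasing with limit $1$.

**Definition 2.1** Fix $N$, $R$ and $\{h_n\}$. An *instance* consists of data as in Section 1, with $0<r<2\alpha$, and a point $x_1\in C$ such that $\|x_1-q\|\le R$ for some $q\in\Omega$. An *algorithm* is given $C,x_1,N,R,\{h_n\}$. It adaptively makes at most $m$ evaluations, each returning $T_ix$ for a chosen $i\in\{0,\dots,N\}$ and $x\in C$, and then outputs a point of $C$. Other computations are free.

The infimum over deterministic algorithms of the worst-case residual of the output is $E(m)$. The infimum over randomized algorithms of the worst-case expected residual is $E^*(m)$.

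**Remark 2.1** By scaling, $E(m)/R$ does not depend on $R$. For upper bounds we may assume $C=H$, because $(T_iP_C)^n=T_i^nP_C$ and $\|P_Cx-T_iP_Cx\|\le\|x-T_iP_Cx\|$.

**Lemma 2.1** [15] *For $x\in H$ and $r>0$ there is exactly one $z=S_rx\in C$ with $G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $S_r$ is firmly nonexpansive.*

It follows in the usual way that $T_0$ is nonexpansive, that $F(T_0)=GEP(G)$, and that

$$\|T_0x-q\|^2\le\|x-q\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-T_0x\|^2\qquad(q\in F(T_0)).\tag{2.1}$$

The next lemma is a quantitative form of a standard argument in nonlinear ergodic theory; compare [16].

**Lemma 2.2** *For each $\eta>0$ there is an integer $\ell$, depending only on $\eta$ and $\{h_n\}$, with the following property. Let $T:H\to H$ satisfy (1.2), and let the points $T^jw_\nu$ ($0\le j<\ell$, finitely many $\nu$) form a set of diameter at most $d$. Then every convex combination $y$ of the means $\ell^{-1}\sum_{j<\ell}T^jw_\nu$ satisfies $\|y-Ty\|\le\eta d$.*

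**Proof** Let $\mathbb E$ denote the weighted average over $(\nu,j)$ that defines $y$, and put $V=\mathbb E\|y-T^jw_\nu\|^2\le d^2$. For $1\le k<\ell$,
$$\|T^ky-y\|^2+V=\mathbb E\|T^ky-T^jw_\nu\|^2.$$
The terms with $j\ge k$ contribute at most $h_k^2V$. The others have total weight $k/\ell$, and each is at most $(1+h_1)^2d^2$. Hence $\|T^ky-y\|^2\le(\theta_k+(1+h_1)^2k/\ell)d^2$. Now use

$$\|y-Ty\|\le\|y-T^{k+1}y\|+h_1\|y-T^ky\|,\tag{2.2}$$

choosing first $k$ and then $\ell$ large. ∎

We call a symmetric kernel *positive* if all its finite matrices are positive semidefinite. Sums and pointwise products of positive kernels are positive. So are $\varphi(x)\varphi(y)$ and, for $\varphi\ge0$, $\varphi(x)\wedge\varphi(y)$.

**Lemma 2.3** *Let $p,z>0$. For $x,y>0$ let $\zeta\mapsto b(x,y)-\lambda(x,y)\zeta$ be the secant of $\zeta^{-p}$ through $x$ and $y$ (the tangent if $x=y$). Then the kernels*
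$$(x\wedge y)^p\lambda,\qquad(x\wedge y)^pb,\qquad(x\wedge y)^p(z^{-p}-b+z\lambda)$$
*are positive. Moreover $0\le(x\wedge y)^pb\le p+1$, with equality on the right when $x=y$.*

**Proof** Let $-L_p(x,y)$ and $Q_p(x,y)$ be the divided differences of $\zeta^{-p}$ at $(x,y)$ and at $(z,x,y)$. Then
$$\lambda=L_p,\qquad(x\wedge y)^pb=1+(x\wedge y)^{p+1}L_p,\qquad z^{-p}-b+z\lambda=(z-x)(z-y)Q_p.$$
The last assertion follows from $0\le L_p\le p(x\wedge y)^{-p-1}$. It remains to show that $(x\wedge y)^pL_p$ and $(x\wedge y)^pQ_p$ are positive.

For $p\le1$, $\zeta^{-p}$ is an integral of $(\zeta+u)^{-1}$ against a positive measure on $u\ge0$. So $L_p$ and $Q_p$ are integrals of $(x+u)^{-1}(y+u)^{-1}$ against positive measures. Leibniz's rule for $\zeta^{-p}=\zeta\cdot\zeta^{-p-1}$ gives
$$(x\wedge y)L_{p+1}=L_p+\frac{(x\wedge y)^{p+1}}{(xy)^{p+1}},\qquad zQ_{p+1}=Q_p+L_{p+1}.$$
Multiplying these by $(x\wedge y)^p$ and $(x\wedge y)^{p+1}$, respectively, passes from $p$ to $p+1$. ∎

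**Definition 2.2** Let $Y=\mathbb Re\oplus X_1\oplus\dots\oplus X_{m+1}$ be a separable Hilbert space with $\|e\|=1$, and put $V_k=\mathbb Re\oplus X_1\oplus\dots\oplus X_k$. For $a>0$ and $c\ge0$, a mapping $T:Y\to Y$ is an *$(a,c)$-chain* if

(i) $T(V_{k-1})\subset V_k$ for $1\le k\le m$;

(ii) $\langle Tx,e\rangle=a+c(a-\langle x,e\rangle)_+$ for $x\in V_m$;

(iii) $T$ has a fixed point $q\perp e$ with $\|q\|\le R$.

The chain is *robust* if the $X_k$ have finite orthonormal bases and there are $R',\eta>0$ with two properties. First, the range of $T$ lies in the cylinder $\|x-\langle x,e\rangle e\|\le R'$. Second, $Tx$ is unchanged when coordinates in these bases of modulus at most $\eta$ are replaced by $0$.

**Lemma 2.4** *Let $T$ be an $(a,c)$-chain satisfying (1.2), and fix $\varrho=r/\alpha\in(0,2)$. Every deterministic algorithm has worst-case residual at least $a\varrho(1+c)/(\varrho+1+c)$, and at least $a(1+c)$ if $N\ge2$. If the chain is robust, these bounds also hold for the worst-case expected residual of every randomized algorithm.*

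As $\varrho\uparrow2$ and $c\uparrow h_1$, the relevant factor multiplying $a$ tends to $\kappa$.

**Proof** Regard $e$ as a unit vector of $H$. Take $C=H$, $x_1=0$, $G=0$ and $A=\alpha^{-1}\langle\cdot,e\rangle e$, so that $T_0x=x-\varrho\langle x,e\rangle e$. For a linear isometry $U:Y\to H$ fixing $e$, put $T_1=UTU^*$. If $N\ge2$, put $T_2=\iota T_1\iota$, where $\iota$ is the reflection in $e^\perp$, and let the remaining mappings be $I$. This is an instance, with $Uq\in\Omega$.

Suppose $U^*x\in V_m$ and $\xi=\langle x,e\rangle$. By (ii), the residuals of $T_0,T_1,T_2$ at $x$ are at least
$$\varrho|\xi|,\qquad(1+c)(a-\xi)_+,\qquad(1+c)(a+\xi)_+.$$
These give the stated bounds at $x$.

Count the output as query $m+1$. For a deterministic algorithm, choose $U|_{X_k}$ after query $k$. Take its range orthogonal to $U(V_{k-1})$ and to all queries so far, leaving infinite codimension. Then $U^*$ sends query $k$ into $V_{k-1}$. By (i), the answer for $k\le m$ depends only on the part of $U$ already chosen. The output satisfies $U^*x\in V_m$.

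For a robust chain use $T_1=UTU^*P$, where $P$ projects $H$ onto the cylinder of radius $R'$ about $\mathbb Re$. Then $T_1^n=UT^nU^*P$. Send each basis vector of the $X_k$, independently and uniformly, into its own block of $M$ vectors from an orthonormal sequence in $e^\perp$.

Consider the modified run in which query $k$, say $x$, is answered after deleting the coordinates of $U^*Px$ outside $V_{k-1}$. In this run query $k$ is independent of $U|_{X_j}$ for $j\ge k$. By Bessel's inequality, each deleted coordinate exceeds $\eta$ in modulus with probability at most $R'^2/(M\eta^2)$. So, with probability tending to $1$ as $M\to\infty$, the true and modified runs coincide and the output obeys the above bounds. Averaging over $U$ finishes the proof. ∎

## 3 Main Results

Put
$$\psi(s)=\min\Big\{\frac n{1-s\theta_n}:s\theta_n<1\Big\},\qquad\Psi(t)=\int_0^t\psi(s)\,ds.$$
The function $\psi$ is nondecreasing and at least $1$. Hence $\Psi$ is invertible and $k\Psi(t)\le\Psi(kt)$ for $k\ge1$.

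**Theorem 3.1** *Assume (H). As $m\to\infty$,*

$$\Big(\frac1{\sqrt2}-o(1)\Big)\kappa R\sqrt{\omega(m)}\le E^*(m)\le E(m)\le(1+o(1))\frac{\kappa R}{\sqrt{\Psi^{-1}(m)}},\tag{3.1}$$

*and $1/\Psi^{-1}(m)\le\omega(m)$.*

**Proof** If $n$ attains $\omega=\omega(m)$ and $s\le1/\omega$, then $1-s\theta_n\ge n/(m\omega)$, so $\psi(s)\le m\omega$. Thus $\Psi(1/\omega)\le m$, which is the last assertion.

For the upper bound fix $\delta\in(0,1)$, and take $C=H$ and $R^2=t$. We show that, for large $t$, at most $\Psi((1+\delta)^6t)$ evaluations give residual at most $(1+\delta)\kappa+\delta$. By Remark 2.1 this suffices.

Choose an integer $J$ with $J+N\le(1+\delta)(J-1)$, so that $J\ge N$ and $1/J\le\delta$. Put
$$B=25J^3,\qquad\Delta=3J^2(2B+1),\qquad k_0=\lceil N(2\Delta+1)^2/\delta^2\rceil.$$
Take $\ell$ from Lemma 2.2 with $\eta=\delta/(2Jk_0\Delta)$. None of these numbers depends on $t$.

**Step 1** *One cycle of the algorithm.*

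We maintain a point $x$ and a number $s\le t$ with $\|x-q\|^2\le s$, starting from $x_1$ and $t$. Put $s^*=(1+\delta)s+\delta t$, and let $n$ be the least integer attaining $\psi(s^*)$. Take vectors $u_1,\dots,u_N$ with $\sum\|u_i\|=1$, to be specified in Step 2. Set
$$u_0=-\sum_{i\ge1}u_i,\qquad J_0=J^2,\qquad J_i=\lfloor J\|u_i\|\rfloor+1\ \ (i\ge1),\qquad v_i=Ju_i/J_i.$$
Then $\|v_i\|\le1$, $\sum_{i\ge1}J_i\le J+N$, and
$$\sum_{i\ge0}J_i\|v_i\|\le2J,\qquad\sum_{i\ge0}J_i\|v_i\|^2\le J+1.$$

A cycle has $\sum J_i\le3J^2$ rounds, of which $J_i$ use $T_i$. Let $i_k$ be the index used in round $k$, and put $z_1=x$. Round $k$ computes the points $T_{i_k}^jz_k$, for $0\le j<\ell$ if $i_k=0$ and for $n\le j<n+\ell$ otherwise. If all lie within $2B$ of $z_k$, let $y_k$ be their mean and put $z_{k+1}=y_k-v_{i_k}$. Otherwise the cycle is *interrupted*.

All the $z_k$, and all points that are averaged, lie within $\Delta$ of $x$. Each of the $\ell$ points $w$ of round $k$ satisfies $\|w-q\|^2\le\|z_k-q\|^2+\epsilon_k$. Here $\epsilon_k=0$ if $i_k=0$, and $\epsilon_k=\theta_n(\sqrt s+\Delta)^2$ otherwise. For large $t$ we have $\sum\epsilon_k\le(J-1)s^*\theta_n$. Put
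$$s^+=s-(J-1)(1-s^*\theta_n).$$

Suppose there is no interruption. Let $x^+$ be the last $z_{k+1}$, let $\bar y_i$ be the mean of the $y_k$ with $i_k=i$, and put $b=(\bar y_i-\bar y_0)_{i=1}^N\in H^N$. Expand $\|y_k-v_{i_k}-q\|^2$ and sum over $k$. The linear terms in $q$ cancel because $\sum_{i\ge0}u_i=0$, and we get
$$\|x^+-q\|^2\le s+\sum\epsilon_k-2J\langle u,b\rangle+J+1,\qquad u=(u_1,\dots,u_N).$$
If $\langle u,b\rangle\ge1$, then $\|x^+-q\|^2\le s^+$ and we call the cycle a *success*. Otherwise it is a *failure*.

Suppose round $k$ is interrupted by a point $w$. Let $y_k$ be the point of $[z_k,w]$ at distance $B$ from $z_k$. Since $\|w-z_k\|>2B$,
$$\|y_k-q\|^2\le\|z_k-q\|^2+\epsilon_k-B^2.$$
Put $\sigma_j=\sum_{l<j}v_{i_l}$ and $x^+=y_k+\sigma_k$. We have $z_{j+1}+\sigma_{j+1}=y_j+\sigma_j$ and
$$\|y_j+\sigma_j-q\|^2-\|z_j+\sigma_j-q\|^2=\|y_j-q\|^2-\|z_j-q\|^2+2\langle\sigma_j,y_j-z_j\rangle.$$
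The last term is at most $8JB$. Summing gives $\|x^+-q\|^2\le s+\sum\epsilon_j-B^2+24J^3B\le s^+$. This cycle also counts as a success.

After a success we replace $(x,s)$ by $(x^+,s^+)$; note that $\|x^+-x\|\le\Delta$. After a failure we keep $(x,s)$.

**Step 2** *Choice of the shifts, and stopping.*

Divide the run into *epochs*, each ending with its $(Jk_0)$th success. Let $Z\subset H^N$ be the product of the unit balls. If the current epoch has had no failure, take any admissible $u$. After $k\ge1$ failures, let $\bar b$ be the mean of their vectors $b$, and put $d_k=d(\bar b,Z)$. If $d_k\le\delta$, stop. Otherwise take $u$ to be the positive multiple of $\bar b-P_Z\bar b$ with $\sum\|u_i\|=1$.

For this choice $\langle u,P_Z\bar b\rangle=1$. So the next failure satisfies $\langle\bar b-P_Z\bar b,\,b-P_Z\bar b\rangle<0$, and
$$(k+1)^2d_{k+1}^2\le\|k(\bar b-P_Z\bar b)+(b-P_Z\bar b)\|^2\le k^2d_k^2+N(2\Delta+1)^2.$$
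Thus $d_k^2\le N(2\Delta+1)^2/k$, and an epoch contains at most $k_0$ failures.

On stopping, let $\hat y_i$ be the mean of the $\bar y_i$ over the failures of the current epoch. Then $\|\hat y_i-\hat y_0\|\le1+\delta$. The orbit points involved form a set of diameter at most $2Jk_0\Delta$, so Lemma 2.2 gives $\|\hat y_i-T_i\hat y_i\|\le\delta$.

Output $\hat y_0$ if $N\ge2$, and $\hat y_0+\frac{1+h_1}{3+h_1}(\hat y_1-\hat y_0)$ if $N=1$. The mapping $I-T_0$ is $2$-Lipschitzian and the other $I-T_i$ are $(1+h_1)$-Lipschitzian. Hence the residual is at most $(1+\delta)\kappa+\delta$.

**Step 3** *Counting evaluations.*

Since $\theta_n<1/(\delta t)$, all exponents $n$ tend to infinity with $t$. For large $t$, a cycle therefore costs at most
$$(J+N)n+3J^2\ell\le(1+\delta)^2(J-1)n,$$
and we charge it the latter amount. For a success the charge equals $(1+\delta)^2\psi(s^*)(s-s^+)$. Since $s^+\ge0$ and $s-s^+\le J$, for large $t$ the successes are charged in total at most
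$$(1+\delta)^2\int_0^t\psi((1+\delta)\sigma+2\delta t)\,d\sigma\le(1+\delta)\Psi_0,\qquad\Psi_0=\Psi((1+3\delta)t).$$
In particular the algorithm stops.

The exponent $n$ maximizes $1/n-s^*\theta_n/n$, and $\theta_n/n$ is strictly decreasing. So the exponents never increase during the run. Consequently the failures of an epoch are charged at most $1/J$ times the successes of the preceding epoch. The failures of the first epoch cost at most $4Jk_0\psi((1+2\delta)t)\le4Jk_0\Psi_0/(\delta t)$. For large $t$ the total is at most $(1+\delta)^3\Psi_0\le\Psi((1+\delta)^6t)$.

**Step 4** *A robust chain.*

Let $M\ge2$ be an integer, $\omega\in(0,1)$ and $c\ge0$. Put $\gamma=1/M$, $\beta=R/\sqrt{m+M}$ and $\pi(s)=\min\{(s-\eta)_+,R\}$. Define $W$ on $\mathbb R^{m+2}$ by
$$Wy=\Big(\beta,\ \pi(y_1),\dots,\pi(y_m),\ \sqrt{\gamma(1-\gamma)}\,\pi(y_{m+1})+(1-\gamma)\pi(y_{m+2})\Big).$$
For $\eta=0$ the point $(\beta,\dots,\beta,\beta\sqrt{M-1})$ is fixed and has norm $R$. For small $\eta>0$, solving for the coordinates in turn gives a nearby fixed point $q$ of smaller norm.

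For $0\le d<1$ put $\|y\|_d^2=\sum_{j\le m+1}y_j^2+y_{m+2}^2/(1-d)$. The Cauchy–Schwarz inequality gives
$$\|Wy-Wy'\|_{d^+}\le\|y-y'\|_d,\qquad d^+=\gamma+(1-\gamma)^2d.$$
In particular $W$ is nonexpansive. Let $n_1=\lceil M\omega\rceil$ and $w=(1-\gamma)^{2n_1}\omega/(1+\omega)$. For $n\le n_1$, start from $d_0$ with $1/(1-d_0)=1+(\omega-n\gamma)_+$. After $n$ steps we reach $d_n\ge(1-\gamma)^{2n}(d_0+n\gamma)\ge w$. Hence

$$\|W^ny-W^ny'\|^2+w\,(W^ny-W^ny')_{m+2}^2\le\big(1+(\omega-n/M)_+\big)\|y-y'\|^2.\tag{3.2}$$

This extends to $n>n_1$ by nonexpansiveness.

Put $\varphi(y)=\sqrt w\,(\pi(q_{m+2})-\pi(y_{m+2}))$ and
$$T(y,\xi)=\big(Wy,\ \varphi(Wy)+c(\varphi(y)-\xi)_+\big).$$
For $n\ge2$, and for all $n$ if $c=0$, we have $T^n(y,\xi)=(W^ny,\varphi(W^ny))$. So (3.2) bounds the Lipschitz constants of these powers. Also $T$ has Lipschitz constant at most $\max\{1,c\}+(1+c)\sqrt w$.

Let $e=(0,1)$, let $X_k$ be the $k$th coordinate axis for $k\le m$, and let $X_{m+1}$ be the remaining plane. Then $T$ is a robust $(a,c)$-chain with $a=\sqrt w\,\pi(q_{m+2})$. As $\omega\to0$ and $M\to\infty$, with $\eta$ chosen small enough,

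$$a=(1-o(1))R\sqrt{\omega M/(M+m)}.\tag{3.3}$$

If $\omega=\omega(M)$, $c<h_1$ and $M$ is large, then $T$ satisfies (1.2). Taking $M=m$ and applying Lemma 2.4 proves the lower bound in (3.1). ∎

We say that $\{\theta_n\}$, or equivalently $\{h_n-1\}$, is *regularly varying with index* $-p$ if $\theta_{\lceil zn\rceil}/\theta_n\to z^{-p}$ for all $z>0$. By monotonicity the convergence is locally uniform in $z$.

**Theorem 3.2** *Assume (H), and let $\{\theta_n\}$ be regularly varying with index $-p$, where $0\le p<\infty$. Then, with $0^0=1$,*

$$E(m)\sim\Big(\frac p{p+1}\Big)^{\frac p{2p+2}}\kappa R\sqrt{\omega(m)}.\tag{3.4}$$

**Proof** First let $p=0$, and fix an integer $k$. If $n$ attains $\omega(km)$, then $n\to\infty$ and
$$\omega(m)\le\theta_{\lfloor n/k\rfloor}+n/(km)\le(1+o(1))\,\omega(km).$$
Use (3.3) with $M=km$, and then let $k\to\infty$. Together with Theorem 3.1 this gives (3.4). From now on $p>0$.

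**Step 1** *Scaling and the upper bound.*

Let $n_*$ be the least $n$ with $\theta_n\le n/m$, and put $\varepsilon=n_*/m$. Then $n_*\to\infty$, $\theta_{n_*}\sim\varepsilon\to0$, and

$$\theta_n=\varepsilon\,(z^{-p}+o(1)),\qquad z=n/n_*,\tag{3.5}$$

locally uniformly in $z>0$. Hence $\omega(m)/\varepsilon\to\min_z(z^{-p}+z)=(p+1)p^{-p/(p+1)}$. So (3.4) says that
$$E(m)\sim\kappa R\sqrt{\varepsilon/t_*},\qquad t_*=(p+1)^{-1/(p+1)}.$$

Choosing $n=\lceil((p+1)s)^{1/p}n_*\rceil$ in the definition of $\psi$ gives
$$\limsup\frac{\psi(s/\varepsilon)}{n_*}\le\psi_p(s):=\frac{p+1}p\big((p+1)s\big)^{1/p}.$$
By monotonicity and Fatou's lemma,
$$\limsup\frac{\Psi(t/\varepsilon)}m\le\int_0^t\psi_p=(t/t_*)^{1+1/p}.$$
Thus $\Psi^{-1}(m)\ge t/\varepsilon$ eventually whenever $t<t_*$. The upper bound follows from (3.1).

For the lower bound fix $t>t_*$ and $c\in(1,h_1)$, and take $R^2=t$. We construct a chain depending on a small $\delta>0$. Constants below may depend on $p,t,c,\delta$, and limits refer to $m\to\infty$.

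**Step 2** *Two quadratic forms.*

For $s\in[0,t]$ put
$$\bar s=s+\delta,\qquad z(s)=((p+1)\bar s)^{1/p},\qquad g_0=\frac1{1+\sqrt\delta},\qquad g(s)=\min\Big\{1,\frac s{g_0\bar s}\Big\}.$$
Thus $g=1$ on $[\sqrt\delta,t]$. Write $\lambda(\sigma,s)$ and $b(\sigma,s)$ for the smooth functions of Lemma 2.3 evaluated at $(z(\sigma),z(s))$. Define
$$\rho=(\bar\sigma\wedge\bar s)\,b,\qquad\Gamma=g(\sigma)g(s)(1-\rho),\qquad D=(\sigma\wedge s)(\lambda+\delta),\qquad v(s)=D(s,s).$$
By Lemma 2.3, $\Gamma\ge0$ and $\Gamma(s,s)=0$. As $\delta\to0$ we have $1/v(s)\to\psi_p(s)$ for $s>0$. By Fatou's lemma we may fix $\delta$, as small as we wish, with

$$\int_{\sqrt\delta}^t\frac{ds}{v(s)}>1.\tag{3.6}$$

Let $X=L^2(0,t)$, and let $\mathbf 1_s$ be the indicator of $(0,s)$. Let $K$ be the set of nonincreasing functions with values in $[0,1]$; it is the closed convex hull of the $\mathbf 1_s$. Put $\phi(y)=\int g'y$. Then $\phi(\mathbf 1_s)=g(s)$, and $0<\phi\le1$ on $K\setminus\{0\}$.

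For $k=\Gamma$ or $k=D$, with derivatives taken on the triangle $s\le\sigma$, define the bounded operator
$$(\mathcal V_ky)(\sigma)=-\partial_1k(\sigma,\sigma)y(\sigma)+\int_0^\sigma\partial_2\partial_1k(\sigma,s)y(s)\,ds.$$
Since $k(\sigma,0)=0$, it vanishes on $(0,s)$ whenever $y$ is constant there. Moreover $\mathcal V_k\mathbf 1_s=\partial_1k(\cdot,s)$ on $(s,t)$. Put
$$\mathcal B=\mathcal V_\Gamma,\qquad\mathcal P=-\mathcal V_D,\qquad\mathcal D=v'-\mathcal P-\mathcal P^*,$$
where $v'$ acts by multiplication. Then

$$\langle\mathcal B\mathbf 1_s,\mathbf 1_\sigma\rangle=\begin{cases}\Gamma(\sigma,s),&\sigma>s,\\0,&\sigma\le s,\end{cases}\qquad\langle\mathcal D\mathbf 1_s,\mathbf 1_\sigma\rangle=D(\sigma,s).\tag{3.7}$$

The operator $\mathcal D$ is multiplication by a continuous function plus a compact operator. The quadratic form $\mathcal E(y)=\phi(y)^2-2\langle\mathcal By,y\rangle$ has kernel $g(\sigma)g(s)\rho(\sigma,s)$ on the $\mathbf 1_s$. We claim that, for all $y\in X$ and $z>0$,

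$$\mathcal E(y)\ge0,\qquad\langle\mathcal Dy,y\rangle\ge\delta\|y\|^2,\qquad g_0\mathcal E(y)\le z^{-p}\|y\|^2+z\langle\mathcal Dy,y\rangle.\tag{3.8}$$

It suffices to compare kernels. Write $\succeq$ when the difference is positive. We have
$$\sigma\wedge s=\Big(\frac\sigma{\bar\sigma}\wedge\frac s{\bar s}\Big)(\bar\sigma\wedge\bar s),\qquad\frac\sigma{\bar\sigma}\wedge\frac s{\bar s}\succeq g_0\big(g(\sigma)\wedge g(s)\big)\succeq g_0\,g(\sigma)g(s).$$
The last relation holds because $x\wedge y-xy$ is a covariance kernel on $[0,1]$. Since $\bar\sigma\wedge\bar s=(z(\sigma)\wedge z(s))^p/(p+1)$, Lemma 2.3 gives the first two claims, and also
$$(\sigma\wedge s)(z^{-p}+z\lambda)\succeq g_0\,g(\sigma)g(s)(\bar\sigma\wedge\bar s)(z^{-p}+z\lambda)\succeq g_0\,g(\sigma)g(s)\rho.$$
This proves the third.

**Step 3** *The linear part of the chain.*

Let $\Phi_\tau$ be the flow of $\dot s=-v(s)$ on $[0,t]$. Put $U_\tau y=y\circ\Phi_\tau^{-1}$ on $(0,\Phi_\tau(t))$, and $U_\tau y=0$ elsewhere. Define
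$$W=U_{1/m}(I+\mathcal P/m).$$

For large $m$ we have $W(K)\subset K$. Indeed, for $\sigma>s$ and $l=\log(\bar\sigma/\bar s)$,
$$\lambda(\sigma,s)=z(s)^{-p-1}\cdot\frac{1-e^{-l}}l\cdot\frac l{e^{l/p}-1}.$$
Both factors depending on $l$ are positive, decreasing and convex, and $l$ is concave and increasing in $\sigma$. So $\lambda(\cdot,s)$ is decreasing and convex on $(s,t)$. Hence $\mathcal P\mathbf 1_s=-s\,\partial_1\lambda(\cdot,s)$ is nonnegative, nonincreasing and uniformly bounded there. Thus $(I+\mathcal P/m)\mathbf 1_s\in K$, and $U_\tau$ preserves $K$.

The operator $U_\tau^*U_\tau$ is multiplication by $\Phi_\tau'=1-\tau v'+O(\tau^2)$. Therefore $W^*W=I-\mathcal D/m+O(m^{-2})$ in norm, and (3.8) gives

$$\|W^n\|^2\le e^{-\delta n/(2m)}.\tag{3.9}$$

As $\tau\to0$, $U_\tau^*\to I$ strongly. Moreover $U_\tau^*\mathcal DU_\tau\to\mathcal D$ in norm. For the compact part of $\mathcal D$ this follows from the strong convergence. For its continuous multiplier $d$ it follows from $(d\circ\Phi_\tau)\Phi_\tau'\to d$ uniformly.

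For $n=zn_*$ with $z$ bounded, and $j\le n$, we have $\|W^j-U_{j/m}\|=O(\varepsilon)$. Summing $(W^j)^*(W^*W-I)W^j$ over $j<n$ gives, uniformly for bounded $z$ and in $y$,

$$\|W^ny\|^2=\|y\|^2-\varepsilon z\langle\mathcal Dy,y\rangle+o(\varepsilon)\|y\|^2,\qquad\phi(W^ny)=\phi(y)+o(1)\|y\|.\tag{3.10}$$

**Step 4** *The nonlinear part of the chain.*

Put $a=g_0\sqrt\varepsilon$, and give $Y=X\oplus\mathbb R$ the squared norm $\|y\|^2+a^2\xi^2$. Let
$$\hat K=\{(u,\xi):u\in K,\ \xi\le\phi(u)\},\qquad\Pi(y,\xi)=P_{\hat K}(y,\xi\wedge1).$$
The mapping $\Pi$ is nonexpansive. Its first component $u$ minimizes $\|u-y\|^2+a^2(\xi\wedge1-\phi(u))_+^2$ over $K$, so

$$u=P_K\big(y+a^2(\xi\wedge1-\phi(u))_+\,g'\big).\tag{3.11}$$

For $(u,\xi)\in\hat K$ choose $l\in[0,1]$ with $\phi(u\wedge l)=\xi_+$. Put $u_\flat=u\wedge l$ and $u_\sharp=u-u_\flat$. These do not depend on the choice of $l$, since $\phi>0$ on $K\setminus\{0\}$. Define
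$$\mathcal R(u,\xi)=P_K(u-a^2\mathcal Bu_\sharp).$$
In particular $\mathcal R(u,\phi(u))=u$.

Take two points $(u,\xi),(u',\xi')$ of $\hat K$. Write $y=u-u'$, $y_\flat=u_\flat-u'_\flat$, $y_\sharp=u_\sharp-u'_\sharp$ and $\zeta=|\xi-\xi'|$. We claim that

$$\|\mathcal By_\sharp\|=O(\|y\|+\zeta),\qquad\phi(y)^2-2\langle\mathcal By_\sharp,y\rangle\le\mathcal E(y)+\zeta^2.\tag{3.12}$$

For the first bound, note that $\|\mathcal B\mathbf 1_s\|=O(g(s))$, whence $\|\mathcal Bk\|=O(\phi(k))$ for $k\in K$. Let the two levels satisfy $l\le l'$. Then
$$y_\sharp=\big[(u-l)_+-(u'-l)_+\big]+k,\qquad k=u'\wedge l'-u'\wedge l\in K.$$
The bracket has norm at most $\|y\|$, and $\phi(k)\le\zeta+\|g'\|\|y\|$.

For the second bound, write $u=\int_0^1\mathbf 1_{s(j)}\,dj$ with $s(j)$ nonincreasing. Then $u_\flat$ is the integral over $j<l$, and $u_\sharp$ the integral over $j>l$. By (3.7), $\langle\mathcal Bu_\flat,u_\sharp\rangle=0$, and likewise for $u'$. Also $\langle\mathcal B\,\cdot,\cdot\rangle\ge0$ on $K\times K$. Hence $\langle\mathcal By_\flat,y_\sharp\rangle\le0$. Furthermore,
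$$2\langle\mathcal By_\flat,y_\flat\rangle=\phi(y_\flat)^2-\mathcal E(y_\flat)\le\zeta^2.$$
The left side of the second bound equals $\mathcal E(y)+2\langle\mathcal By_\flat,y_\flat+y_\sharp\rangle$, so (3.12) follows.

For $u\in K$ and $d\ge0$ put
$$\mathcal J(u,d)=\big(u-a^2\min\{d,1-\phi(u)\}\,g',\ \phi(u)+d\big).$$
The vector $(-a^2g',1)$ is an outward normal of the half-space $\{\xi\le\phi(y)\}\supset\hat K$. Hence $\Pi\mathcal J(u,d)=(u,\phi(u))$. Finally, define
$$T(y,\xi)=\mathcal J\big(W\mathcal R\Pi(y,\xi),\ c(\phi(y)-\xi)_+\big).$$
On the range of $\mathcal J$ we have $\phi(y)\le\xi$. Therefore

$$T^nx=\big(W^n\mathcal R\Pi x,\ \phi(W^n\mathcal R\Pi x)\big)\qquad(n\ge2).\tag{3.13}$$

**Step 5** *For large $m$, $T$ satisfies (1.2).*

Take $x,x'\in Y$, and use the notation of (3.12) for $\Pi x$ and $\Pi x'$. Then $\|y\|^2+a^2\zeta^2\le\|x-x'\|^2$. Put $\tilde y=y-a^2\mathcal By_\sharp$ and $\hat y=\mathcal R\Pi x-\mathcal R\Pi x'$. Since $P_K$ is firmly nonexpansive,

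$$\|\hat y\|^2+\|\hat y-\tilde y\|^2\le\|\tilde y\|^2.\tag{3.14}$$

Let $n=1$ and $x-x'=(y_0,\xi_0)$. By (3.11) and (3.12), $\|\hat y\|\le\|y_0\|+O(a)\|x-x'\|$. The second argument of $\mathcal J$ changes by at most $c|\xi_0|+O(\|y_0\|)$. Hence
$$\|Tx-Tx'\|\le\big(\|y_0\|^2+c^2a^2\xi_0^2\big)^{1/2}+O(a)\|x-x'\|\le h_1\|x-x'\|.$$

Now let $n=zn_*\ge2$. By (3.12) and (3.14), $\|\hat y\|\le\|y\|+O(a^2)(\|y\|+\zeta)$. Squaring, and using (3.9) and (3.13), we find a constant $C_1$ such that
$$\|T^nx-T^nx'\|^2\le e^{-\delta z\varepsilon/2}\Big[(1+C_1\varepsilon)\|y\|^2+\tfrac23a^2\zeta^2\Big].$$
This proves (1.2) in three cases:

- $z\ge2C_1/\delta$;
- $z\le z_0$, where $z_0>0$ is fixed with $z_0^{-p}>C_1$ (use (3.5) and monotonicity);
- $g_0^2\zeta^2\ge3C_1\|y\|^2$.

In the remaining case $z$ lies in a fixed compact subset of $(0,\infty)$ and $\zeta=O(\|y\|)$. So $\|\tilde y-y\|=O(\varepsilon)\|y\|$. Put $Q(y)=g_0^2\phi(y)^2-z\langle\mathcal Dy,y\rangle$. By (3.10) and (3.13),
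$$\|T^nx-T^nx'\|^2=\|\hat y\|^2+\varepsilon Q(\hat y)+o(\varepsilon)\|y\|^2.$$
Since $Q$ is a bounded form, $\varepsilon|Q(\hat y)-Q(\tilde y)|\le\|\hat y-\tilde y\|^2+O(\varepsilon^2)\|y\|^2$. Now (3.14), (3.12) and (3.8), in this order, give

$$\begin{aligned}\|T^nx-T^nx'\|^2&\le\|\tilde y\|^2+\varepsilon Q(y)+o(\varepsilon)\|y\|^2\\&\le\|y\|^2+a^2\zeta^2+\varepsilon\big[g_0^2\mathcal E(y)-z\langle\mathcal Dy,y\rangle\big]+o(\varepsilon)\|y\|^2\\&\le\big(1+\varepsilon(g_0z^{-p}+o(1))\big)\|x-x'\|^2.\end{aligned}$$

Because $g_0<1$, (3.5) shows that the last factor is at most $1+\theta_n$.

**Step 6** *$T$ is an $(a,c)$-chain.*

Put $t_k=\Phi_{k/m}(t)$. By (3.6), $t_{m+1}\ge\sqrt\delta$ for large $m$. Let $X_k=L^2(t_k,t_{k-1})$ for $k\le m$, $X_{m+1}=L^2(0,t_m)$ and $e=(0,1/a)$. Move the origin of $Y$ to $(\mathbf 1_t,0)$. In the old coordinates, $V_k$ then consists of the $(y,\xi)$ with $y=1$ on $(0,t_k)$.

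If a function is at least $1$ on $(0,s)$, its projection $u$ onto $K$ equals $1$ there; otherwise $u\vee\mathbf 1_s$ would be closer. Let $x=(y,\xi)\in V_k$ with $k\le m$. By (3.11), the first component $u$ of $\Pi x$ equals $1$ on $(0,t_k)$. So $u_\sharp$ is constant there, $\mathcal Bu_\sharp$ vanishes there, and $\mathcal R\Pi x=1$ on $(0,t_k)$. Consequently $W\mathcal R\Pi x=1$ on $(0,t_{k+1})$, and $\phi$ takes the value $1$ at this function and at $y$. Thus
$$Tx=\big(W\mathcal R\Pi x,\ 1+c(1-\xi)_+\big),$$
which gives (i) and (ii) of Definition 2.2. The old origin is a fixed point, and it satisfies (iii) because $R=\sqrt t$.

Finally, $a=g_0R\sqrt{\varepsilon/t}$. Apply Lemma 2.4, and then let $\delta\to0$, $t\downarrow t_*$, $c\uparrow h_1$ and $\varrho\uparrow2$. ∎

We now return to iteration (1.3). Here (H) is not assumed.

**Theorem 3.3** *Fix $N$, $\Sigma>0$ and $0<r<2\alpha$. Consider all instances satisfying (1.2) for some $h_n\ge1$ with $\sum(h_n-1)\le\Sigma$.*

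(1) *In (1.3), let $0<\underline\alpha\le\alpha_n\le\overline\alpha<1$, $\lambda_n\ge0$, $\mu>0$ and $\Lambda=\mu\sum\lambda_n<\infty$. Let $f:C\to H$ be $L$-Lipschitzian. Suppose the iterates remain in $C$, as they do if $C=H$ or $\lambda_n\equiv0$. Put $R_1=R+\Lambda\|f(x_1)\|$. Then $\sum_n\operatorname{res}(x_n)^2=O(R_1^2)$, and $m$ evaluations suffice to find an iterate with residual $O(R_1m^{-1/4})$. The constants depend only on $N,\Sigma,r/\alpha,\underline\alpha,\overline\alpha$ and $L\Lambda$.*

(2) *Every randomized algorithm making $m$ evaluations has worst-case expected residual at least*
$$(1-o(1))\,\frac r{r+\alpha}\,R\,(\Sigma/m)^{1/4}.$$

**Proof** (1) Put $e_n=\lambda_n\mu f(w_n)$. Then
$$\|x_{n+1}-q\|\le h_{k(n)}\|x_n-q\|+\|e_n\|,$$
$$\|e_n\|\le\lambda_n\mu\big(\|f(x_1)\|+LR+L(1+\Sigma)\|x_n-q\|\big).$$
Since $\sum_n(h_{k(n)}-1)\le N\Sigma$, the discrete Gronwall inequality gives $\sup\|x_n-q\|+\sum\|e_n\|=O(R_1)$. By (2.1) and the identity for the squared norm of a convex combination,

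$$\begin{aligned}\|x_{n+1}-q\|^2\le{}&\|x_n-q\|^2-(1-\overline\alpha)\Big[\Big(1-\frac r{2\alpha}\Big)\|x_n-u_n\|^2+\underline\alpha\|x_n-w_n\|^2\Big]\\&+O\big(R_1^2(h_{k(n)}-1)+R_1\|e_n\|\big).\end{aligned}$$

So $d_n=\|x_n-u_n\|+\|x_n-w_n\|+\|e_n\|$ satisfies $\sum d_n^2=O(R_1^2)$.

Put $D_n=d_n+\dots+d_{n+2N-1}$. Since $\|x_{j+1}-x_j\|\le d_j$, we have $\|x_n-T_{i(j)}^{k(j)}x_n\|=O(D_n)$ for $n\le j<n+2N$. In this range each $T_i$ occurs with two consecutive exponents. Thus (2.2) gives $\operatorname{res}(x_n)=O(D_n)$, and the sum bound follows. The first $n$ iterates and their residuals cost $O(n^2)$ evaluations, and the best of them has residual $O(R_1n^{-1/2})$.

(2) Use the robust chain from Step 4 of Theorem 3.1, with $c=0$, $M=m$ and $\omega=2\sqrt{\Sigma/m}$. It satisfies (1.2) with $h_n^2=1+(\omega-n/m)_+$, and $\sum(h_n-1)\le m\omega^2/4=\Sigma$. By (3.3), $a=(1-o(1))R(\Sigma/m)^{1/4}$. Now apply Lemma 2.4. ∎

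**Remark 3.1** In all the lower bounds, the equilibrium problem is one known linear equation that $x_1$ already satisfies. The algorithm of Theorem 3.1 is designed for the asymptotic constant, and we make no claim about its practical speed. We have not determined the exact constant for sequences that are not regularly varying, or for randomized algorithms when $p>0$. In those cases (3.1) leaves a factor of at most $\sqrt2$.
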